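# Fundamental Limits of Gene Reconstruction under Arbitrary Trimming Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace of a germline gene keeps a random part of the gene and conceals the rest behind random symbols. Existing lower bounds on the number of traces needed for reconstruction come from a genie that discloses every symbol but one. We ask how much this genie gives away when the kept part has an arbitrary law. First, for every law, we determine the trace complexity up to a factor $O(\log n)$, using a genie that withholds a set of symbols. Second, for every trimming law, with or without mutations, we show that withholding one symbol already gives the answer up to a logarithmic factor. That factor is optimal, and for general laws the gap can be quadratic. Third, we give a polynomial-time decoder that is within a logarithmic factor of optimal for every trimming law, and we prove that such a decoder needs to know the law. In particular, the TrimAndExtend channel has near-linear trace complexity, contrary to a recently claimed quadratic lower bound.

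## I. Introduction

When an observation does not indicate which of its parts can be trusted, an estimator must learn this from the very object it is estimating. Germline gene reconstruction is a problem of this kind. During V(D)J recombination, a D gene loses nucleotides at both ends and acquires random flanks. Nothing in the resulting sequence, called a *trace*, marks where the gene stops.

Bhardwaj et al. [2] proposed channel models for this process, with uniformly distributed trimming. Mandalapu, Charan, Rameshwar, and Weinberger [1] studied their *trace complexity*, the number of independent traces needed to recover the gene.

Every lower bound in [1] compares genes that differ in one position, so it would survive a genie disclosing all the other symbols. For suffix trimming, their Prefix-Filtered Mode (PFM) decoder matches this genie by using decoded symbols to decide which traces to trust. However, PFM has an obvious place to start. Under other trimming laws, each symbol may be hard to read until its neighbours are known. We therefore ask:

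*Is a gene harder to reconstruct than its hardest symbol is when all the other symbols are known?*

### A. Relevant Literature

The closest work is [1]. For a general law, let $p$ be the smallest probability with which a position is kept. The methods of [1] then place the trace complexity between $\Omega(1/p)$ and $O(p^{-2}\log n)$. We know of no earlier characterization for general laws.

Compton and Valiant [3] study when two-point lower bounds are attainable for location estimation on the real line, and they also find a separation between known and unknown noise laws. Bounds involving conditional mutual informations of subsets are familiar in support recovery [4], where achievability uses independent random designs. Here the same input is repeated in every trace. Hidden reliability profiles also appear in crowdsourcing [5].

Several of our tools are borrowed. Lemma 1, and its application to a Bayes mixture in Lemma 6, are standard in sequential prediction [7]. Lemma 3 is the polymatroid time-sharing argument for multiple-access channels [6]. The intersection of a planted set with a posterior sample is used in [8] to prove the spread lemma. Lemma 7 parallels hypergraph cut counting [9]. The last example in Theorem 3 adapts Talagrand's random DNF [10], using the polynomial designs of [11].

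### B. Our Contributions

- For every law of the kept set, the trace complexity lies between $\Omega(1/r)$ and $O(r^{-1}\log n)$, where $r$ is an entropic quantity of a single trace (Theorem 1).
- One symbol costs $\Theta(1/\omega)$ traces in the worst position, for an *overlap* probability $\omega$. If the channel has $M$ hidden states, the whole gene costs $O(\omega^{-1}\log(Mn/\omega))$ traces (Theorem 2). Trimming laws have $M=O(n^2)$.
- Each of $M$, $n$, and $1/\omega$ is needed in that logarithm. Without a bound on $M$, one symbol can cost $\Theta(\sqrt n)$ traces while the gene costs $\Theta(n)$ (Theorem 3).
- For trimming laws, we give explicit estimates of $\omega$ (Theorem 4), which show that the $\Omega(n^2)$ bound of [1, Thm. 4] is incorrect. We also give a near-optimal polynomial-time decoder (Theorem 5), and show that ignorance of the law can nearly square the cost (Theorem 6).

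Sec. II fixes the models, and Secs. III–V treat them in decreasing order of generality. Proofs not given in the text are in the Appendix.

## II. Channel Models and Preliminaries

The gene is $\mathbf x\in\mathcal X^n$, where $\mathcal X=\mathbb Z_q$ and $q\ge2$ is fixed. We consider three nested families of channels.

1. *RetainAndFill.* A set $S\subseteq[n]$ is drawn from an arbitrary law $\mu$ with $P(j\in S)>0$ for all $j$. The trace equals $\mathbf x$ on $S$ and is independent and uniform elsewhere. The set $S$ is not observed.
2. *$M$-state RetainAndFill.* A state $Z\in[M]$ is drawn from an arbitrary law. Given $Z=m$, the positions $j$ enter $S$ independently, with arbitrary probabilities $\theta_{mj}\in[0,1]$.
3. *TrimAndExtend$_{\nu,\theta}$.* A possibly empty interval $I\subseteq[n]$ is drawn from an arbitrary *trimming law* $\nu$. Each of its positions enters $S$ independently with probability $\theta\in(0,1]$.

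Channels $W_1$ and $W_2$ of [1] belong to the third family, with $\theta=1$. Mutations at rate $\epsilon$, as in [2], correspond to $\theta=1-q\epsilon/(q-1)$.

**Definition 1.** The trace complexity $T_\delta$ is the least $N$ for which the maximum a posteriori (MAP) decoder recovers a uniformly random gene from $N$ traces with error probability $p_e\le\delta$.

Throughout, $0<\delta\le1/8$, logarithms are natural, and implied constants may depend on $q$. We write $Y$ for a trace of the all-zero gene, so a trace of $\mathbf x$ is distributed as $\mathbf x+Y$. Let $U$ denote the uniform law and $E_U$ its expectation. The density of $Y$ with respect to $U$ is
$$L=\sum_s\mu(s)L_s,\qquad L_s(y)=q^{|s|}\mathbf 1\{y_s=0\}.$$
For $z\in\mathcal X^n$, put
$$L^z(y)=L(y-z),\qquad \beta(z)=E_U\sqrt{LL^z},\qquad R_z=\prod_{i=1}^N\sqrt{\frac{L^z(Y^{(i)})}{L(Y^{(i)})}}.$$
Then $ER_z=\beta(z)^N$. By translation invariance, we may bound $p_e$ at $\mathbf x=\mathbf 0$, where an error forces $R_z\ge1$ for some $z\ne0$. Hence, for any event $G$,
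$$p_e\le P(G^c)+\sum_{z\ne0}E[R_z\mathbf 1_G].\tag{1}$$

Let $Q_t$ be the law of a symbol that is set to $0$ with probability $t$ and is uniform otherwise. For $j\notin K$, the conditional law of $Y_j$ given $Y_K$ is $Q_t$ with $t=P(j\in S\mid Y_K)$. We will use
$$d_{\rm TV}(Q_t,Q_{t'})\ge\frac{|t-t'|}{2},\qquad D_{\rm KL}(Q_t\|U)\le\chi^2(Q_t\|U)\le qt^2.\tag{2}$$

**Lemma 1.** *Let $P,P'$ be laws on $\mathcal X^n$, and fix an order of the positions. Let $d_j(y)$ be the total variation distance between their conditional laws at position $j$, given the earlier symbols of $y$. Then*
$$E_P\Big[\sqrt{P'/P}\,\exp\Big(\tfrac12\sum_jd_j^2\Big)\Big]\le1.$$

*Proof.* Two laws at total variation distance $d$ have Bhattacharyya coefficient at most $\sqrt{1-d^2}\le e^{-d^2/2}$. Factor $\sqrt{PP'}$ into conditional laws, and sum out the positions from last to first. ∎

**Definition 2 (Overlap).** Given $Y$, let $S'$ be a conditionally independent copy of $S$. Set
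$$\omega_j=P(j\in S\cap S')=E\big[P(j\in S\mid Y)^2\big],\qquad \omega=\min_j\omega_j.$$

Note that $P(j\in S)^2\le\omega_j\le P(j\in S)$.

**Lemma 2.** *If $z$ has support $\{j\}$, then $\omega_j/4\le1-\beta(z)\le\omega_j$. Consequently, for fixed $\delta$, recovering $x_j$ with all other symbols known takes $\Theta(1/\omega_j)$ traces. Moreover, $T_\delta\ge1/(4\omega)$.*

The proof is in Appendix A. Our question thus concerns the size of $\omega T_\delta$.

## III. RetainAndFill

We begin with a genie that withholds a set $D$ of positions. Define
$$f(D)=|D|\log q-H(Y_D\mid Y_{D^c}),\qquad r=\min_{D\ne\emptyset}\frac{f(D)}{|D|}.$$
For a uniform gene $X$, we have $f(D)=I(X_D;X+Y\mid X_{D^c})$. So $r$ is the largest common rate in the multiple-access channel whose users are the $n$ positions. These users cannot code, since each repeats one symbol. The next theorem shows that this restriction costs at most a logarithm.

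**Theorem 1.** *For every RetainAndFill channel,*
$$\frac1{5r}\le T_\delta\le\Big\lceil\frac{16q}{r}\log\frac{3qn}{\delta}\Big\rceil.$$

For the upper bound, we replace the left-to-right order of PFM by a random order. For an order $\pi$, let $\sigma_j^\pi$ be the probability that $j\in S$, given the symbols of $Y$ that precede $j$ in $\pi$. For a law on orders, let $\gamma_j(Y)$ be the average of $(\sigma_j^\pi)^2$ over $\pi$.

**Lemma 3.** *Some law on orders satisfies $E\gamma_j\ge r/q$ for all $j$.*

**Lemma 4.** *Fix a law on orders, and suppose that $E\gamma_j\ge\alpha$ for all $j\in J$. There is an event $G$ with $P(G^c)\le ne^{-N\alpha/8}$ such that every $z$, with support $D$, satisfies*
$$E[R_z\mathbf 1_G]\le e^{-N\alpha|D\cap J|/16}.$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.* Suppose that $N$ traces suffice. Since they are independent given $X$, Fano's inequality for $X_D$ gives
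$$Nf(D)\ge(1-\delta)|D|\log q-h_b(\delta)\ge|D|\big(\tfrac78\log2-h_b(\tfrac18)\big)\ge|D|/5,$$
where $h_b$ is the binary entropy. This proves the lower bound.

For the upper bound, apply Lemmas 3 and 4 with $J=[n]$ and $\alpha=r/q$. Put $\eta=qne^{-Nr/(16q)}$, which is at most $\delta/3$ for the stated $N$. By (1),
$$p_e\le\eta+\big(1+(q-1)e^{-Nr/(16q)}\big)^n-1\le\eta+e^\eta-1\le3\eta.\qquad∎$$

## IV. $M$-State RetainAndFill

We now answer the question of Sec. I.

**Theorem 2.** *There is a constant $C_q$ such that every $M$-state channel satisfies*
$$\frac1{4\omega}\le T_\delta\le\frac{C_q}{\omega}\log\frac{Mn}{\omega\delta}.$$

The quantity $\omega$ describes only the nearest neighbours of the true gene, whereas the decoder faces $q^n-1$ competitors. We control them in three steps.

*Step 1.* The random set $S\cap S'$ separates the true gene from every competitor.

**Lemma 5.** *For every RetainAndFill channel and every $z$ with support $D$,*
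$$1-\beta(z)\ge\tfrac1{24}P(S\cap S'\cap D\ne\emptyset).$$

A union bound at this point would lose a factor $n$. The next two steps avoid that loss.

*Step 2.* Each position is either readable from left to right, or is often covered by a small part of $S\cap S'$. Write $\sigma_j=P(j\in S\mid Y_1,\dots,Y_{j-1})$.

**Lemma 6.** *For an $M$-state channel, let $w=\lceil128q^2\log(4\sqrt M/\omega)\rceil$. There is a random set $A\subseteq S\cap S'$ with $|A|\le w$ such that every $j$ satisfies*
$$E\sigma_j^2\ge\frac{\omega}{8q^2}\qquad\text{or}\qquad P(j\in A)\ge\frac\omega4.$$

*Step 3.* A small random set cannot miss many sets $D$ with high probability.

**Lemma 7.** *Let $A$ be a random set with $|A|\le w$, and suppose that $P(j\in A)\ge\alpha$ for all $j\in F$. Then, for $\lambda>0$,*
$$\sum_{D\subseteq F}(q-1)^{|D|}e^{-\lambda P(A\cap D\ne\emptyset)}\le(1+q^we^{-\lambda\alpha})^{|F|}.$$

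These lemmas are proved in Appendices C–E.

*Proof of Theorem 2.* The lower bound is in Lemma 2. Let $J=\{j:E\sigma_j^2\ge\omega/(8q^2)\}$, and take $G$ from Lemma 4 for the left-to-right order. For $z$ with support $D$, Lemmas 4 and 5 give, respectively,
$$E[R_z\mathbf 1_G]\le e^{-N\omega|D\cap J|/(128q^2)},\qquad E[R_z\mathbf 1_G]\le e^{-\frac N{24}P(A\cap(D\setminus J)\ne\emptyset)}.$$
Take the geometric mean of the two bounds. It equals $1$ at $z=0$, and its sum over all $z$ factors over $J$ and $J^c$. By Lemmas 6 and 7, that sum is at most
$$\big(1+qe^{-N\omega/(256q^2)}\big)^{|J|}\big(1+q^we^{-N\omega/192}\big)^{n-|J|}\le e^\eta,$$
where $\eta=nq^we^{-N\omega/(256q^2)}$. Also $P(G^c)\le\eta$. Hence (1) gives $p_e\le\eta+e^\eta-1\le\delta$ as soon as
$$N\ge\frac{256q^2}{\omega}\Big(w\log q+\log\frac{3n}\delta\Big).\qquad∎$$

The logarithm in Theorem 2 cannot be reduced.

**Theorem 3.** *For fixed $\delta$, each of the following families has $T_\delta=\Theta(\omega^{-1}\log(Mn/\omega))$.*

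*(a) Positions are retained independently with probability $1/2$. Here $M=1$ and $\omega=\Theta(1)$.*

*(b) The gene consists of $b\le q^k$ consecutive blocks of length $k$. The set $S$ equals each block with probability $q^{-k}$ and is empty otherwise. Here $M=b+1$ and $\omega=\Theta(q^{-k})$.*

*(c) Let $b\ge q$ be prime, $d\ge1$, and $k=\lfloor d\log_qb\rfloor\le b$. The positions are the pairs in $\{0,\dots,k-1\}\times\mathbb F_b$, and $S$ is the graph of a uniform polynomial over $\mathbb F_b$ of degree less than $d$. Here $M=b^d$ and $\omega=\Theta(1/b)$.*

The proof is in Appendix F.

**Remark 1.** Family (a) shows that $\log n$ is needed. Family (b), which is a trimming law, shows with $b=1$ that $\log(1/\omega)$ is needed. Family (c) with $d=\lfloor b/\log_qb\rfloor$ shows that $\log M$ is needed: it has $1/\omega=\Theta(\sqrt n)$ but $T_\delta=\Theta(n)$. Families (a) and (b) also attain the upper and lower orders of Theorem 1, respectively.

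## V. TrimAndExtend with an Arbitrary Trimming Law

There are $O(n^2)$ intervals, so Theorem 2 has the following consequence.

**Corollary 1.** *Uniformly over all trimming laws $\nu$ and all $\theta\in(0,1]$,*
$$\tfrac14\le\omega T_\delta\le O\Big(\log\frac n{\omega\delta}\Big).$$

### A. Evaluating the Overlap

For a nonempty interval $J$, let
$$a(J)=\sum_{\emptyset\ne I\subseteq J}\nu(I)q^{|I|},\qquad a_j(J)=\sum_{j\in I\subseteq J}\nu(I)q^{|I|},\qquad \Phi_j=\sum_{J\ni j}\frac{q^{-|J|}a_j(J)^2}{1+a(J)}.$$

**Theorem 4.** *If $\theta=1$, then $\omega_j\ge\Phi_j/4$. If also $\nu(\emptyset)>0$, then $\omega_j\le\Phi_j/\nu(\emptyset)$.*

**Corollary 2.** *Fix $\delta$, and let $\theta=1$.*

*(a) Suppose $I$ is empty with probability $1/2$, and is otherwise a uniform interval of length $k\le n/2$. Then $T_\delta$ is within a factor $O(\log n)$ of $n+n^2q^{-k}$.*

*(b) Channel $W_2$ of [1] has $\omega=\Theta(1/n)$. Its trace complexity is therefore $\Omega(n)$ and $O(n\log n)$.*

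Both statements are proved in Appendix G.

**Remark 2.** Part (b) contradicts [1, Thm. 4 and Cor. 2]. The proof there asserts that the traces of $0^n$ and $0^{n-1}1$ have KL divergence $O(n^{-2})$. That order is correct for the last symbol of the trace alone. For the whole trace, Lemma 2 gives
$$D_{\rm KL}\ge-2\log\beta\ge\omega_n/2=\Omega(1/n).$$
The reason is that a long run of matches just before position $n$ singles out the traces that are informative about $x_n$.

### B. A Polynomial-Time Decoder

Theorems 1 and 2 use the MAP decoder, which searches over $q^n$ genes. For trimming laws, short windows are enough. Fix $0<\rho\le r$, and set
$$h=\Big\lceil\frac{16}{\theta^2}\log\frac{8e\log q}{\rho}\Big\rceil.$$
Given a set $K$ of decoded positions and $j\notin K$, let $B_j$ consist of $j$ and the $4h-1$ nearest undecoded positions to its left, or all of them if there are fewer. For $\Lambda\subseteq[n]$, write $\omega_j(\Lambda)=E[P(j\in S\mid Y_\Lambda)^2]$.

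**Algorithm 1: Windowed Likelihood (WL)**

*Input:* $N$ traces, and $\nu,\theta,\rho$. Start with $K=\emptyset$, and repeat until $K=[n]$:

1. For each $j\notin K$, estimate $\omega_j(K\cup B_j)$ by an average over $N$ freshly simulated traces of the all-zero gene. Select the $j$ with the largest estimate.
2. Restrict the input traces to $K\cup B_j$. With the gene fixed to $\hat x_K$ on $K$, find the word $u\in\mathcal X^{B_j}$ of largest likelihood.
3. Set $\hat x_j=u_j$, and add $j$ to $K$.

**Theorem 5.** *For fixed $q$ and $\theta$, there is a constant $C$ such that, for every trimming law, WL errs with probability at most $\delta$ whenever*
$$N\ge\frac C\rho\log\frac{qn}{\rho\delta}.$$
*It uses a number of arithmetic operations polynomial in $n$ and $N$. In particular, with $\rho=r$, it needs only $O(T_\delta\log(nT_\delta/\delta))$ traces.*

The decoder need not compute $r$, since it can use the smallest $\rho$ that the given $N$ permits. The theorem rests on the fact that, whatever has been decoded so far, some window makes progress.

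**Lemma 8.** *Let $c=\theta^2/(128q\log q)$. For every $K\subsetneq[n]$, some $j\notin K$ has $\omega_j(K\cup B_j)\ge c\rho$.*

The proof is in Appendix H.

*Proof of Theorem 5.* The selections in Step 1 are independent of the input traces. By Lemma 8 and Chernoff bounds, every selected $j$ has $\omega_j(K\cup B_j)\ge c\rho/4$, except with probability at most $n^2e^{-Nc\rho/12}$.

Fix such a sequence of selections. The restriction of the channel to $K\cup B_j$ is a RetainAndFill channel in which $j$ has overlap $\omega_j(K\cup B_j)$. Suppose Step 2 is run with the true $x_K$. By Lemma 5, a given word with $u_j\ne x_j$ is at least as likely as the true word with probability at most $e^{-Nc\rho/96}$. Summing over words and over the round of the first error, the total error probability is at most
$$n^2e^{-Nc\rho/12}+nq^{4h}e^{-Nc\rho/96},$$
which is at most $\delta$ for large $C$.

Each single-trace likelihood or posterior is computed by summing over $O(n^2)$ intervals, and $q^{4h}$ is polynomial in $1+1/\rho$. The last claim follows from $1/r\le5T_\delta$. ∎

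### C. The Law Must Be Known

The decoders of [1] do not consult the trimming law, whereas WL does. This cannot be avoided.

**Theorem 6.** *For infinitely many $n$, there are a number $p=n^{-1/10+o(1)}$ and a family of trimming laws, with $\theta=1$, such that each member has $T_{1/10}=O(p^{-1}\log n)$. Any single decoder with error probability at most $1/10$ on every member needs $\Omega(p^{-2})$ traces.*

The proof is in Appendix I.

All of our channels keep the trace aligned with the gene, so the results do not cover extensions that shift it by an unknown amount. We also leave open whether the bound of Theorem 2 can be approached in polynomial time for general $M$-state channels.

## Appendix

### A. Proof of Lemma 2

Let $t=P(j\in S\mid Y_{[n]\setminus\{j\}})$, $b=(1-t)/q$, and $a=t+b$. Then $P(j\in S\mid Y)=\mathbf 1\{Y_j=0\}\,t/a$, so $\omega_j=E[t^2/a]$.

The symbols outside $j$ have the same law under the genes $0$ and $z$. Given these symbols, the two conditional laws at $j$ differ by exchanging the masses $a$ and $b$. Therefore
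$$1-\beta(z)=E(\sqrt a-\sqrt b)^2=E\frac{t^2}{(\sqrt a+\sqrt b)^2}\in[\omega_j/4,\ \omega_j].$$

With the other symbols known, maximum likelihood errs with probability at most $(q-1)e^{-N\omega_j/4}$. Conversely, apply Le Cam's two-point bound to the pairs $(\mathbf x,\mathbf x+z)$ and average over $\mathbf x$. With or without the genie, the error probability is at least
$$\tfrac14\beta(z)^{2N}\ge\tfrac14(1-2N\omega_j).$$
An error probability of at most $1/8$ thus forces $N\ge1/(4\omega_j)$. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* Let $v_j^\pi=\log q-H(Y_j\mid\text{symbols preceding }j\text{ in }\pi)$. By (2), $v_j^\pi\le qE(\sigma_j^\pi)^2$. By the minimax theorem, it suffices to find, for each probability vector $\lambda$ on $[n]$, an order with $\sum_j\lambda_jv_j^\pi\ge r$.

Order the positions by nondecreasing $\lambda_j$. Each set $D_t=\{j:\lambda_j>t\}$ is then a final segment, so the chain rule gives $\sum_{j\in D_t}v_j^\pi=f(D_t)$. Hence
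$$\sum_j\lambda_jv_j^\pi=\int_0^\infty f(D_t)\,dt\ge r\int_0^\infty|D_t|\,dt=r.\qquad∎$$

*Lemma 4.* Fix $\pi$ and $j\in D$, and condition on the earlier symbols. Under the gene $z$, position $j$ shows $0$ with probability at most $1/q$, whatever those symbols are. Under the gene $0$, this probability is at least $1/q+\sigma_j^\pi/2$. So $d_j\ge\sigma_j^\pi/2$ in Lemma 1. Averaging that lemma over $\pi$ and using Jensen's inequality gives
$$E\Big[\sqrt{L^z/L}\,\exp\Big(\tfrac18\sum_{j\in D}\gamma_j\Big)\Big]\le1.$$
Let $G$ be the event that $\sum_i\gamma_j(Y^{(i)})\ge N\alpha/2$ for all $j\in J$. Since $0\le\gamma_j\le1$, the Chernoff bound gives $P(G^c)\le ne^{-N\alpha/8}$. Multiplying the display over the $N$ traces gives the bound on $E[R_z\mathbf 1_G]$. ∎

### C. Proof of Lemma 5

Let $E_D$ denote the uniform average over the coordinates in $D$, and put $\bar L=E_DL=\sum_s\mu(s)L_{s\setminus D}$. Where $\bar L=0$ we have $L=L^z=0$, so such points can be ignored. Define $u=L/\bar L$, $\phi(u)=(u-1)/(u+1)$, and
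$$\Delta=E_U\frac{(L-\bar L)^2}{L+\bar L}=E_U[(L-\bar L)\phi(u)]=E_U[(L+\bar L)\phi(u)^2].$$

*We first show that $1-\beta(z)\ge\Delta/4$.* Harris's inequality [12] states that, under a product measure on a product of totally ordered sets, a nondecreasing and a nonincreasing function have nonpositive covariance. For $j\in D$, order $\mathcal X$ with $z_j$ lowest and $0$ highest. In these coordinates, $L$ is nondecreasing and $L^z$ is nonincreasing. Since $E_DL^z=\bar L$,
$$E_D\sqrt{LL^z}\le E_D\sqrt L\cdot E_D\sqrt{L^z}\le E_D\sqrt L\cdot\sqrt{\bar L}.$$
Thus $1-\beta(z)\ge\frac12E_U(\sqrt L-\sqrt{\bar L})^2\ge\Delta/4$.

*We next bound $\Delta$ from below.* Let $V$ be uniform on $\mathcal X^n$, and let $V^s$ be $V$ with the coordinates in $s$ set to zero. Then
$$\Delta=\sum_s\mu(s)E\big[\phi(u(V^s))-\phi(u(V^{s\setminus D}))\big].$$
For $\mu(s)>0$, the function $\bar L$ has the same positive value at both points. Since $\phi$ is concave, the bracket is at least
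$$\frac{\phi'(u(V^s))}{\bar L(V^s)}\sum_{s'}\mu(s')\big(L_{s'}(V^s)-L_{s'}(V^{s\setminus D})\big).$$
Now average over $V_{s\cap D}$. This leaves $V^s$ unchanged and turns $L_{s'}(V^{s\setminus D})$ into $q^{-|s\cap s'\cap D|}L_{s'}(V^s)$. By Bayes' rule,
$$\mu(s')L_{s'}(y)/\bar L(y)=u(y)P(S'=s'\mid Y=y).$$
Writing $u=u(Y)$, we obtain
$$\Delta\ge E\big[u\phi'(u)\big(1-q^{-|S\cap S'\cap D|}\big)\big].$$
Finally, $u\phi'(u)=(1-\phi(u)^2)/2$, and $E\phi(u)^2=E_U[L\phi(u)^2]\le\Delta$. Therefore
$$\Delta\ge\tfrac14P(S\cap S'\cap D\ne\emptyset)-\tfrac12\Delta.$$
So $\Delta\ge\frac16P(S\cap S'\cap D\ne\emptyset)$, and the lemma follows. ∎

### D. Proof of Lemma 6

Given $Y$, let $(Z',S')$ be a conditionally independent copy of $(Z,S)$. Put $\Gamma=\sum_j(\theta_{Zj}-\sigma_j)^2$, and define $\Gamma'$ in the same way from $Z'$.

Apply Lemma 1 with $P$ the law of $Y$ given $Z=m$, and $P'$ the law of $Y$. Their ratio $P'/P$ is at least $\Pr(Z=m)$, and (2) gives $d_j\ge|\theta_{mj}-\sigma_j|/2$. Hence $E[e^{\Gamma/8}\mid Z=m]\le\Pr(Z=m)^{-1/2}$, and
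$$Ee^{\Gamma'/8}=Ee^{\Gamma/8}\le\sum_m\sqrt{\Pr(Z=m)}\le\sqrt M.\tag{3}$$

Let $\tau_j=\max(\theta_{Zj},\theta_{Z'j})$. Given $(Y,Z)$, the positions enter $S$ independently, with probabilities
$$\mathbf 1\{Y_j=0\}\frac{q\theta_{Zj}}{1+(q-1)\theta_{Zj}}\le q\theta_{Zj}.$$
So, given $(Y,Z,Z')$, they enter $S\cap S'$ independently, with probabilities at most $q^2\tau_j^2$. Define $A^*=\{j\in S\cap S':\tau_j>2\sigma_j\}$. Then
$$P(j\in A^*)\ge\omega_j-4q^2E\sigma_j^2.\tag{4}$$

If $\tau_j>2\sigma_j$, then $\tau_j^2\le4(\tau_j-\sigma_j)^2$. The conditional mean of $|A^*|$ is therefore at most $4q^2(\Gamma+\Gamma')$. With $\epsilon=1/(64q^2)$, conditional independence, Cauchy–Schwarz, and (3) give
$$E(1+\epsilon)^{|A^*|}\le Ee^{(\Gamma+\Gamma')/16}\le\sqrt M.$$
Hence $P(|A^*|>w)\le\sqrt Me^{-\epsilon w/2}\le\omega/4$.

Let $A=A^*$ if $|A^*|\le w$, and $A=\emptyset$ otherwise. If $E\sigma_j^2<\omega/(8q^2)$, then (4) gives $P(j\in A)\ge\omega-\omega/2-\omega/4=\omega/4$. ∎

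### E. Proof of Lemma 7

We use Finner's inequality [13]: if $g_j\ge0$ are functions of independent random variables, and each variable appears in at most $w$ of the functions, then $E\prod_jg_j\le\prod_j(Eg_j^w)^{1/w}$.

For each set $a$ with $|a|\le w$, take an independent Poisson variable $\xi_a$ of mean $\lambda P(A=a)$. Let $\chi_j$ indicate that $\xi_a=0$ for all $a\ni j$. Then
$$E\prod_{j\in D}\chi_j=e^{-\lambda P(A\cap D\ne\emptyset)}.$$
The sum in the lemma therefore equals $E\prod_{j\in F}g_j$, where $g_j=1+(q-1)\chi_j$. Each $\xi_a$ appears in at most $w$ factors, and $Eg_j^w\le1+q^we^{-\lambda\alpha}$. Finner's inequality completes the proof. ∎

### F. Proof of Theorem 3

The upper bounds follow from Theorem 2.

(a) Each position is missed by all $N$ retained sets with probability $2^{-N}$, independently across positions. Even a decoder that sees these sets succeeds with probability at most $(1-2^{-N-1})^n$. So $N=\Omega(\log n)$.

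For (b) and (c), let $\kappa$ be an upper bound, over the support of $\mu$, on
$$E[L(Y)\mid S=s]=\sum_{s'}\mu(s')q^{|s\cap s'|}.$$
Since $P(S'=s\mid S=s)=E[\mu(s)q^{|s|}/L(Y)\mid S=s]$, Jensen's inequality gives
$$\omega_j\ge\frac1\kappa\sum_{s\ni j}\mu(s)^2q^{|s|},\qquad f([n])=E\log L(Y)\le\log EL(Y).\tag{5}$$

(b) We may take $\kappa=2$, so $q^{-k}/2\le\omega\le q^{-k}$. Also $EL(Y)=1+bq^{-2k}(q^k-1)$, so $r\le f([n])/n\le q^{-k}/k$. Theorem 1 gives $T_\delta\ge kq^k/5$, while $\log(Mn/\omega)=O(k)$.

(c) A uniform polynomial of degree less than $d$ agrees with a fixed one on $i$ given points with probability $b^{-\min(i,d)}$. Expanding $q=1+(q-1)$ gives
$$\sum_{s'}\mu(s')q^{|s\cap s'|}=\sum_{i=0}^k\binom ki(q-1)^ib^{-\min(i,d)}\le\Big(1+\frac{q-1}b\Big)^k+\frac{q^k}{b^d}.$$
So we may take $\kappa=e^{q-1}+1$. Since $q^k>M/q$ and $P(j\in S)=1/b$, (5) gives $1/(q\kappa b)\le\omega\le1/b$. It also gives $r\le(\log\kappa)/n$, so $T_\delta=\Omega(kb)$. Again $\log(Mn/\omega)=O(k)$. ∎

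### G. Proofs of Theorem 4 and Corollary 2

*Theorem 4.* If $y_j\ne0$, then $P(j\in S\mid Y=y)=0$. Otherwise, let $J$ be the maximal run of zeros containing $j$. Then $P(j\in S\mid Y=y)=a_j(J)/L(y)$, so
$$\omega_j=E_U\big[\mathbf 1\{y_j=0\}\,a_j(J)^2/L\big].$$
Under $U$, a given $J$ is this run with probability between $q^{-|J|}/4$ and $q^{-|J|}$.

On that event, write $L=a(J)+L^*$. Only the empty interval, and intervals that avoid both $J$ and its neighbouring positions, contribute to $L^*$. Hence $L^*\ge\nu(\emptyset)$, and the conditional mean of $L^*$ is at most $1$. Using Jensen's inequality on the left,
$$\frac1{1+a(J)}\le E_U[1/L\mid J]\le\frac1{\nu(\emptyset)(1+a(J))}.$$
Summing over $J$ proves the theorem. ∎

*Corollary 2.* (a) Each interval of length $k$ has probability $v=\Theta(1/n)$. Taking $J$ to be one that contains $j$ shows that $\Phi_j\ge v^2q^k/(1+vq^k)$. For $j=1$, we have $a_1(J)=vq^k\mathbf 1\{|J|\ge k\}$, so $\Phi_1$ is at most twice that quantity. Thus $1/\omega=\Theta(n+n^2q^{-k})$.

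(b) Under $W_2$, each nonempty interval has probability $v=2/((n+1)(n+2))$. For $J\ni j$,
$$a_j(J)\ge vq^{|J|},\qquad a(J)\le vq^{|J|}\sum_{i\ge0}(i+1)q^{-i}\le4vq^{|J|}.$$
For large $n$, every $J\ni j$ with $|J|\ge n/2$ has $vq^{|J|}\ge1$, and so contributes at least $v/5$ to $\Phi_j$. There are at least $n/2$ such intervals, since each length occurs. Hence $\omega_j\ge nv/40$. Also $\omega\le P(1\in S)=nv$.

In both cases, Corollary 1 completes the proof. ∎

### H. Proof of Lemma 8

Let $D=[n]\setminus K$, and call a set of at most $4h$ consecutive elements of $D$ a *window*. For $B\subseteq D$, put
$$g(B)=|B|\log q-H(Y_B\mid Y_K).$$
Then $g(D)=f(D)\ge\rho|D|$. For a window $B$, the chain rule, (2), and Jensen's inequality give
$$g(B)\le q\sum_{j\in B}\omega_j\big(K\cup(B\cap[j-1])\big)\le q\sum_{j\in B}\omega_j(K\cup B_j).$$
It therefore suffices to find a nonempty window with $g(B)\ge qc\rho|B|$. Call $I$ *long* if $|I\cap D|>2h$, and *short* otherwise.

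*Case 1: some $j\in D$ has $P(j\in I,\ I\text{ long})\ge\rho/(2\log q)$.*

A long interval through $j$ contains the $h$ consecutive elements of $D$ that end at $j$, or the $h$ that start at $j$. So some window $B$ of size $h$ has $P(B\subseteq I)\ge\rho/(4\log q)$.

Let $F$ be the event that at least a fraction $1/q+\theta/4$ of the symbols in $B$ are zero. Given $B\subseteq I$, these symbols are zero independently with probability at least $1/q+\theta/2$. Hoeffding's inequality gives
$$U(F)\le e^{-h\theta^2/8},\qquad P(F\mid B\subseteq I)\ge1-e^{-h\theta^2/8}\ge\tfrac12,$$
where the last step uses $\rho\le r\le\log q$. Thus $P(F)\ge\rho/(8\log q)$. Dropping the conditioning on $Y_K$ and applying the data-processing inequality,
$$g(B)\ge P(F)\log\frac{P(F)}{eU(F)}\ge\frac{\rho}{8\log q}\cdot\frac{h\theta^2}{16}=qc\rho|B|.$$

*Case 2: there is no such $j$.* Summing over $j\in D$ gives
$$E\big[|I\cap D|\,\mathbf 1\{I\text{ long}\}\big]\log q\le\rho|D|/2.\tag{6}$$
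Cut $D$ into consecutive pieces of size $2h$, the last possibly shorter. Let $C_1,C_2,\dots$ be the unions of two adjacent pieces, or $C_1=D$ if there is only one piece. These are windows, $\sum_b|C_b|\le2|D|$, and for every short $I$ the set $I\cap D$ lies in some $C_b$.

Condition on $Y_K$ for now. Let $\ell$ and $\ell_b$ be the densities of $Y_D$ and $Y_{C_b}$ with respect to $U$. Given $I$, the symbols of $Y_D$ are independent, with law $Q_\theta$ on $I$ and uniform elsewhere. Define
$$\psi_b=\log\frac{1+\ell_b}2,\qquad m_b(I)=E[\psi_b\mid I]-E_U\psi_b.$$
The function $\psi_b$ does not decrease when a symbol is changed to zero, so $m_b(I)\ge0$ for every $I$. Also, $E_U\psi_b\le0$ by Jensen's inequality.

If $I\cap D\subseteq C_b$, then the symbols in $D\setminus C_b$ are uniform. Averaging over them with Jensen's inequality, and then using $\sqrt{\ell_b}\le(1+\ell_b)/2$, we get
$$E[\log\ell\mid I]\le E[\log\ell_b\mid I]\le2E[\psi_b\mid I]\le2\sum_{b'}m_{b'}(I).\tag{7}$$
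For long $I$, we use instead that the density of $Y_D$ given $I$ is at most $q^{|I\cap D|}$:
$$E[\log\ell\mid I]\le\log E[\ell\mid I]\le|I\cap D|\log q.\tag{8}$$

Next, every $t\ge0$ satisfies
$$(t-1)\log\frac{1+t}2\le2(t\log t-t+1).$$
Indeed, the right side equals $2\int_1^t\log s\,ds$. For $t\ge1$, the quantity $(t-1)\log t$ lies between the two sides, and for $t\le1$ the quantity $(1-t)^2$ does. Consequently,
$$Em_b(I)=E_U[(\ell_b-1)\psi_b]\le2E_U[\ell_b\log\ell_b].\tag{9}$$

Now average (7) and (8) over $I$ and $Y_K$, and apply (6) and (9). This yields
$$\rho|D|\le g(D)\le\rho|D|/2+4\sum_bg(C_b).$$
Hence $\sum_bg(C_b)\ge\frac{\rho}{16}\sum_b|C_b|$, and some window has $g(C_b)\ge\rho|C_b|/16\ge qc\rho|C_b|$. ∎

### I. Proof of Theorem 6

Let $k$ be large, and set $m=q^k$, $p=m^{-1/5}$, and $n=km^2+1$. Divide the first $n-1$ positions into $m^2$ consecutive blocks of length $k$. For a list $\mathcal A$ of $m$ blocks, with repetitions allowed, define $\nu_{\mathcal A}$ as follows:

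- With probability $1/2$, $I=[n-1]$.
- With probability $p$, $I=\{n\}$.
- Otherwise, $I$ is a uniformly chosen entry of $\mathcal A$.

*Known law.* For $j<n$, we have $\omega_j\ge1/4$. Given $I=\{n\}$, no listed block is all-zero with probability at least $(1-1/m)^m\ge1/4$, and in that case $S'=\{n\}$. Thus $\omega\ge p/4$, and Corollary 1 gives $T_{1/10}=O(p^{-1}\log n)$.

*Unknown law.* Let $\bar\nu$ be the same law with the third option uniform over all $m^2$ blocks. Under $U$, at least $m/2$ blocks are all-zero, except with probability $e^{-m/8}$. On that event, the density $L$ for $\bar\nu$ is at least $1/8$. In every case, $L\ge pq$ when $y_n=0$. So, for $\bar\nu$,
$$\omega_n=E_U\big[\mathbf 1\{y_n=0\}(pq)^2/L\big]\le8qp^2+pe^{-m/8}\le9qp^2.$$

Suppose a decoder uses $N\le p^{-2}$ traces and errs with probability at most $1/10$ under every $\nu_{\mathcal A}$. Draw the entries of $\mathcal A$ independently and uniformly, and give each trace an independent uniform index into the list. These indices are distinct except with probability at most $N^2/m\le1/40$. Given that they are distinct, the traces are distributed as independent traces under $\bar\nu$.

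The decoder therefore errs with probability at most $1/10+1/40=1/8$ under $\bar\nu$. Lemma 2 then gives $N\ge1/(36qp^2)$. ∎
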